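# A Superpolynomial Gap Between Vertex Representation and Generalized Hinging Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract** For every odd $n\ge3$, we consider one nodal basis function on a triangulation in $\mathbb R^n$ with $n+4$ vertices and $(n+1)^2/2$ simplices. For fixed $\varepsilon>0$, we prove that every exact representation of it as a linear combination of maxima of at most $(n+1)^{2-\varepsilon}$ affine functions has $n^{\Omega(\log n/\log\log n)}$ terms. The affine functions and the coefficients are arbitrary. The exponent $2$ is best possible, since three maxima of at most $(n+1)^2/4+1$ affine functions suffice. In particular, vertex representations cannot always be transformed into generalized hinging hyperplanes of polynomial size. The same function is the $l_1$ penalty of a constraint with two basis functions, so exact penalization can also increase the size of this model superpolynomially.

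**Keywords** Piecewise linear · Generalized hinging hyperplanes · Exact penalty · Lower bound

## 1 Introduction

A continuous piecewise linear (CPWL) function can be supplied to an optimization method in two standard ways. A vertex representation lists the cells of a subdivision and the values at their vertices, and leads to mixed-integer models [1]. A compact representation is a closed formula, such as Breiman's hinging hyperplanes [2]. Wang and Sun [3] proved that every CPWL function on $\mathbb R^n$ is a signed sum of maxima of $n+1$ affine functions. This model is called generalized hinging hyperplanes (GHH), and the maxima are its basis functions.

Huang, Xu and Wang [4] based a theory of CPWL programming on this model. They remove the constraints by an exact penalty, write the penalized function as a GHH, and test local optimality on its active index sets. Two questions of size remain open in that paper. It describes the transformation from vertex to compact representation as very hard [4, Sect. 2.3], but proves no lower bound. It also uses the existence of a GHH for the penalized function [4, Sect. 4] without estimating its size.

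Later work has settled the *arity*, that is, the number of affine functions needed in each maximum. Arity $n+1$ is necessary in general [5, 6], and the least arity of a given function is characterized in [7]. These results do not bound the number of terms once the arity is sufficient. The reductions to arity $n+1$ in [3, 6], and for finite element functions in [8], can generate exponentially many terms. This does not exclude a short formula built from other affine functions. We know of no earlier superpolynomial lower bound, with unrestricted affine functions, for a function on a triangulation of polynomial size.

This paper proves such a bound. Let $n=2p-1$ with $p\ge2$, write $x=(u,v,z)\in\mathbb R^{p-1}\times\mathbb R^{p-1}\times\mathbb R$, and put

$$g_n(x)=\max\{0,\ z-\mu(u)-\mu(v)\},\qquad \mu(u)=\max\{0,u_1,\dots,u_{p-1}\}.\tag{1}$$

We show that, for large $n$, every GHH equal to $g_n$ near the origin has at least $n^{\ln n/(100\ln\ln n)}$ basis functions. The bound remains superpolynomial up to arity $(n+1)^{2-\varepsilon}$, for every fixed $\varepsilon>0$.

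The proof uses several known tools: random restrictions from circuit complexity [9], the exponential valuation of cones [10], partial fractions and broken circuits for hyperplane arrangements [11, 12], and the scaling of Barthe and Forster [13, 14]. The main new step is Lemma 4.4, which removes poles from a rational identity while controlling a sign pattern.

Section 2 describes the representations of $g_n$. Section 3 shows that a short representation would yield one of a special form in a smaller dimension, and Sect. 4 proves that this form is impossible. The lower bound and two applications are given in Sect. 5. Section 6 concludes the paper.

## 2 The Function and Its Representations

Let $A=\{1,\dots,p\}$, $B=\{p+1,\dots,2p\}$ and $\sigma=\mathbf 1_A-\mathbf 1_B\in\mathbb R^{2p}$. The linear map $\xi\mapsto x$ defined by

$$u_i=\xi_p-\xi_i,\qquad v_i=\xi_{2p}-\xi_{p+i},\qquad z=\xi_p+\xi_{2p}\tag{2}$$

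is onto and has kernel $\mathbb R\sigma$. In the coordinates $\xi$, the function $g_n$ becomes

$$G_p(\xi)=\max\Big\{0,\ \min_{i\in A}\xi_i+\min_{i\in B}\xi_i\Big\}.$$

### 2.1 Vertex Representation

Denote the images of the unit vectors $e_1,\dots,e_{2p}$ under (2) by $x^1,\dots,x^{2p}$. The image of $\mathbf 1_A$ is $x^0=(0,0,1)$.

**Proposition 2.1** *There is a convex polytope $\Omega$, containing the origin in its interior, with a triangulation into $(n+1)^2/2$ simplices on the $n+4$ vertices $0,\pm x^0,x^1,\dots,x^{2p}$. The function $g_n$ is linear on each simplex, equals $1$ at $x^0$, and vanishes at the other vertices.*

*Proof* Every $x$ has a unique expression

$$x=\sum_{i=1}^{2p}\alpha_ix^i+\theta x^0,\qquad \min_A\alpha=\min_B\alpha=0.\tag{3}$$

Indeed, for any preimage $\xi$ of $x$, we must take $\alpha_i=\xi_i-\min_A\xi$ on $A$, $\alpha_i=\xi_i-\min_B\xi$ on $B$, and

$$\theta=\min_A\xi+\min_B\xi=z-\mu(u)-\mu(v).$$

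Choosing a vanishing $\alpha_i$ in $A$, a vanishing $\alpha_i$ in $B$, and the sign of $\theta$ therefore gives $2p^2$ simplicial cones. They cover $\mathbb R^n$ and meet in common faces. The function $g_n=\max\{0,\theta\}$ is linear on each of them and has the stated values.

Truncate the cones by the inequality $\sum_i\alpha_i+|\theta|\le1$. Its left side equals

$$\sum_i\xi_i+\max\{-(p-1)\theta,\,-(p+1)\theta\},$$

which is convex because $\theta$ is concave. Hence the union $\Omega$ of the resulting simplices is convex. □

### 2.2 Compact Representation

Let $M(n,k)$ be the least $M$ such that

$$g_n(x)=l_0(x)+\sum_{m=1}^M\beta_m\max\{l^m_1(x),\dots,l^m_k(x)\}\tag{4}$$

holds in some neighborhood of the origin, with real $\beta_m$ and affine $l_0,l^m_i$. We put $M(n,k)=\infty$ if there is no such identity. Repeated arguments are allowed. Any GHH representing $g_n$ on $\Omega$ has at least $M(n,n+1)$ basis functions.

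**Proposition 2.2** *We have $M(n,p^2+1)\le3$ and $M(n,n+1)\le2^p$.*

*Proof* The function $\mu(u)+\mu(v)$ is a maximum of $p^2$ linear functions, and

$$g_n=\max\{z,\ \mu(u)+\mu(v)\}-\mu(u)-\mu(v).$$

This proves the first bound. For the second, $G_p(\xi)$ is the integral over $t$ of

$$\mathbf 1[t<\min_A\xi]\prod_{i\in B}\big(1-\mathbf 1[t<-\xi_i]\big).$$

Expand the product and integrate from a sufficiently negative number. This gives

$$G_p(\xi)=\sum_{S\subseteq B}(-1)^{|S|}\min\big(\{\xi_i:i\in A\}\cup\{-\xi_i:i\in S\}\big).$$

Each minimum is the negative of a maximum with at most $n+1$ arguments. It remains to compose with a linear right inverse of (2). □

The subdivision of $\mathbb R^n$ given by (3) has a single vertex and $O(n^3)$ walls, all of which are simplicial cones. Counting vertices or walls thus cannot give a superpolynomial bound. We have to account for the additional walls that the terms of (4) create and then cancel.

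## 3 Random Restriction

Put $V_p=\sigma^\perp\subset\mathbb R^{2p}$. For a nonempty finite set or polytope $P\subset V_p$, define

$$h_P(\xi)=\min_{a\in P}\langle a,\xi\rangle.$$

We call a finite set $P$ *$s$-aligned* if there are a point $a^0\in P$ and a set $K$ of at most $s$ indices with the following property. For every $a\in P$, the vector $a-a^0$ has at most one nonzero coordinate outside $K$, and such a coordinate is positive.

**Theorem 3.1** *Let $k\ge2$, $r\ge1$ and $2\le d\le p$ be integers. If*

$$2k\,M(n,k)\,(kd^2/p^2)^r<1,$$

*then $G_d$ is a linear combination of functions $h_Q$ with $2r$-aligned sets $Q\subset V_d$.*

*Proof* Let $M=M(n,k)$. Take one-sided directional derivatives of (4) at the origin, substitute (2), and write each maximum as the negative of a minimum. Since $G_p$ is positively homogeneous, we obtain

$$G_p(\xi)=\text{linear function}+\sum_{m=1}^M\gamma_mh_{P_m}(\xi)\qquad\forall\xi\in\mathbb R^{2p},\tag{5}$$

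where $P_m\subset V_p$ and $|P_m|\le k$.

For positive numbers $t_1,\dots,t_{2p}$ and $D\subseteq A\cup B$, put $\xi^D=\sum_{i\notin D}t_ie_i$. Let $P_m^D$ be the set of points of $P_m$ minimizing $\langle\cdot,\xi^D\rangle$. We fix $t$ outside finitely many hyperplanes so that, for all $m$ and $D$, any two points of $P_m^D$ agree outside $D$.

Now let $D$ be the union of independent, uniformly random $d$-subsets of $A$ and $B$. A fixed set of $b$ indices lies in $D$ with probability at most $(d/p)^b$. We claim that, for each $P=P_m$,

$$\Pr[P^D\text{ is not }2r\text{-aligned}]\le2k^{r+1}(d/p)^{2r}.\tag{6}$$

Choose $a^0\in P^D$ and set $K_0=\emptyset$. Suppose that $l<r$ and that, for some $a\in P^D$, the vector $a-a^0$ has at least two nonzero coordinates outside $K_l$. Then set

$$a^{l+1}=a,\qquad K_{l+1}=K_l\cup\operatorname{supp}(a-a^0),$$

and continue. All the sets $K_l$ lie in $D$. If the process reaches $l=r$, then $|K_r|\ge2r$.

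Suppose instead that it stops at $l<r$. Let $E$ be the set of indices $i\notin K_l$ for which some point $a$ of the whole set $P$ satisfies

$$\operatorname{supp}(a-a^0)\subseteq K_l\cup\{i\},\qquad a_i<a^0_i.$$

Then $E\subseteq D$. Otherwise we would have $\langle a-a^0,\xi^D\rangle=t_i(a_i-a_i^0)<0$, contrary to $a^0\in P^D$. Moreover, $a^0$ and $K_l\cup E$ have the property required in the definition of alignment for $P^D$. If $P^D$ is not $2r$-aligned, it follows that $|K_l\cup E|>2r$.

In both cases, $D$ contains a set of at least $2r$ indices that is determined by $P$ and the sequence $(a^0,\dots,a^l)$. There are at most $k+\dots+k^{r+1}\le2k^{r+1}$ such sequences. This proves (6).

By (6) and the hypothesis, there is a $D$ for which all $P_m^D$ are $2r$-aligned. Identify $\mathbb R^D$ with $\mathbb R^{2d}$. For $\eta$ supported on $D$ and small $\delta>0$,

$$G_p(\xi^D+\delta\eta)=\delta G_d(\eta),\qquad h_{P_m}(\xi^D+\delta\eta)=h_{P_m}(\xi^D)+\delta h_{P_m^D}(\eta).$$

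Translate each $P_m^D$ so that one of its points becomes zero. The resulting set $Q_m$ lies in $V_d$ and is $2r$-aligned. By (5), $G_d-\sum_m\gamma_mh_{Q_m}$ is a linear function $\langle a,\cdot\rangle$. This function is invariant along $\sigma|_D$, so $a\in V_d$. It is therefore $h_{\{a\}}$, and a singleton is aligned. □

## 4 Nonexistence of Aligned Representations

In this section $V=V_d$, the vector $\sigma$ has $d$ coordinates of each sign, and $w$ is a variable in $\mathbb R^{2d}$. We write $w^K=\prod_{i\in K}w_i$. No bound on the number of terms is assumed.

### 4.1 A Rational Identity

Let $Y$ be a set of $j$ linearly independent linear forms on $V$, and put

$$T(Y)=\{\kappa\in\mathbb R^{2d}:\ \langle\kappa,\cdot\rangle|_V\in\operatorname{span}Y\}.$$

This space has dimension $j+1$ and contains $\sigma$. Its orthogonal complement is the common zero set of $Y$ in $V$.

For an index set $K$ with $|K|=j$, we call

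$$\frac{w^K}{\prod_{y\in Y}y(w)},\qquad w\in V,$$

a *fraction of level $j$*. It is *$q$-good* if the vectors of $T(Y)$ vanishing on $K$ form a line, and this line is spanned by a vector with at most $q$ nonpositive coordinates. Goodness depends only on $K$ and $\operatorname{span}Y$. Since $T(\emptyset)=\mathbb R\sigma$,

$$\text{there is no }q\text{-good fraction of level }0\text{ when }q<d.\tag{7}$$

We need two classical valuations; see [10, Chaps. 2 and 8].

**(V1)** If nonempty polytopes $S_m$ satisfy $\sum_mc_m\mathbf 1_{S_m}=0$, then $\sum_mc_m=0$. Applying this to their intersections with closed halfspaces shows that the same linear relation holds among their support functions, and hence among the functions $h_{S_m}$.

**(V2)** Fix a determinant on $V^*$. There is a linear map $\Lambda$ from the span of the indicators of polyhedral cones in $V^*$ to the rational functions on $V$ with the following properties. It vanishes on cones that contain a line or have empty interior. It maps the cone generated by a basis $Y$ to $|\det Y|/\prod_{y\in Y}y$. In particular, functions in this span that agree almost everywhere have the same image.

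**Lemma 4.1** *Let $d>s\ge1$, and suppose that $G_d$ is a linear combination of functions $h_Q$ with $s$-aligned sets $Q\subset V$. Then the constant $1$ is a linear combination of $2s$-good fractions of level at most $2s$.*

*Proof* Regard all these functions as functions on $V^*=\mathbb R^{2d}/\mathbb R\sigma$. We differentiate the given identity in the direction $e_1$ and apply $\Lambda$.

Using representatives with $\xi_1=0$, we see that $\partial_1G_d$ is almost everywhere the indicator of the cone generated by $e_2,\dots,e_{2d}$. With a suitable normalization of the determinant,

$$\Lambda(\partial_1G_d)=\frac{w_1}{w_1\cdots w_{2d}}.$$

For any polytope $S$, the function $\partial_1h_S$ is almost everywhere a linear combination of indicators of normal cones. If $S$ is not full-dimensional in $V$, these cones all contain a line, and $\Lambda(\partial_1h_S)=0$. If $\operatorname{conv}Q$ is full-dimensional, triangulate it using points of $Q$. By inclusion–exclusion and (V1), $\Lambda(\partial_1h_Q)$ is the sum of $\Lambda(\partial_1h_S)$ over the full-dimensional simplices $S$ of the triangulation.

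Let such a simplex have vertices $a^1,\dots,a^{2d}$, and let $y_1,\dots,y_{2d}$ be the linear parts of its barycentric coordinates. Up to scaling, their only linear relation is $\sum_ly_l=0$. Also, $\sum_ly_l(w)a^l=w$ on $V$. The cone on which $a^l$ attains the minimum is generated by the forms other than $y_l$. All these bases have the same absolute determinant $\Delta$. Hence

$$\Lambda(\partial_1h_S)=\Delta\,\frac{\sum_la^l_1\,y_l}{y_1\cdots y_{2d}}=\Delta\,\frac{w_1}{y_1\cdots y_{2d}}.$$

It follows that $1$ is a linear combination of the functions

$$\frac{w_1\cdots w_{2d}}{y_1\cdots y_{2d}}\tag{8}$$

belonging to the simplices $S$.

Let $a^0$ and $K_0$ witness the alignment of the set $Q$ from which $S$ comes. For $i\notin K_0$, say that a vertex $a$ of $S$ *serves* $i$ if $a_i>a^0_i$. Every such $i$ is served, because $w_i$ is not constant on $S$. Each of the $2d$ vertices serves at most one index. Thus at most $|K_0|$ indices are served more than once, and the set $R$ of indices served exactly once has $|R|\ge2d-2s>0$.

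For $i\in R$, all vertices but one have $i$th coordinate $a_i^0$. The form $y_l$ of the exceptional vertex is therefore $\kappa_iw_i$ with $\kappa_i>0$. Let $Y$ be the set of the remaining forms, let $K$ be the complement of $R$, and put $\kappa_i=0$ on $K$. Then $Y$ is independent, and (8) is a multiple of $w^K/\prod_{y\in Y}y$.

Since the relation among $y_1,\dots,y_{2d}$ is unique, $\kappa$ spans the vectors of $T(Y)$ vanishing on $K$. It has exactly $|K|\le2s$ nonpositive coordinates. □

### 4.2 Two Independence Lemmas

Let $X$ be a finite ordered set and $Z$ a subspace of $\mathbb R^X$. Call $J\subseteq X$ *reduced for $Z$* if, for every nonzero $\zeta\in Z$, the set $J$ contains an element of $\operatorname{supp}\zeta$ other than the largest one. The following is a form of the broken circuit theorem [11, 12]. We include its short proof.

**Lemma 4.2** *The monomials $w^J$, with $J$ reduced for $Z$, are linearly independent as functions on $Z^\perp$.*

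*Proof* We use induction on $|X|$, the empty case being clear. Let $i$ be the smallest element of $X$. If $e_i\in Z$, no set is reduced. Otherwise $w_i$ is not identically zero on $Z^\perp$. Suppose that $\sum_Jc_Jw^J=0$ there.

First set $w_i=0$. The remaining coordinates range over $Z_1^\perp$, where $Z_1$ is the projection of $Z$ onto $\mathbb R^{X\setminus\{i\}}$. Reduced sets not containing $i$ are reduced for $Z_1$, so their coefficients vanish by induction.

Next divide the remaining identity by $w_i$. This gives $\sum_{J\ni i}c_Jw^{J\setminus\{i\}}=0$ on the projection of $Z^\perp$. That projection is $Z_2^\perp$, where $Z_2=\{\zeta\in Z:\zeta_i=0\}$ is viewed in $\mathbb R^{X\setminus\{i\}}$. Each $J\setminus\{i\}$ is reduced for $Z_2$, so these coefficients vanish as well. □

**Lemma 4.3** *Let $m$ be a positive integer, and let $H\subseteq\mathbb R^I$ be a subspace whose nonzero vectors have more than $m\dim H$ nonzero coordinates. Let $\pi=\sum_{|K|=e}c_Kw^K$, $e\ge1$, be a nonzero polynomial vanishing on $H^\perp$. If every $(e-1)$-set lies in at most $b$ sets $K$ with $c_K\ne0$, then $eb\ge m$.*

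*Proof* Since $\pi\ne0$, we have $H\ne0$. Take a matrix whose columns form a basis of $H$, and denote its rows by $\rho_i^T$, $i\in I$. After deleting any $m\dim H$ rows, the remaining rows still span. We can therefore choose disjoint sets $I_1,\dots,I_m$, each indexing a basis of the row space. Put $\gamma=\frac1m\sum_l\mathbf 1_{I_l}$ and, following [13, 14], consider

$$\varphi(t)=\ln\det\Big(\sum_i\exp(t_i)\rho_i\rho_i^T\Big)-\langle\gamma,t\rangle.$$

By the Cauchy–Binet formula, for each $l$ the first term is at least $\sum_{i\in I_l}t_i$ plus a constant. Averaging over $l$ shows that $\varphi$ is bounded below. For any $\delta>0$, a minimizer of $\varphi(t)+\delta\sqrt{1+\|t\|^2}$ thus exists and satisfies $\|\nabla\varphi(t)\|\le\delta$.

At this point $t$, let $\Pi$ be the orthogonal projector onto $\operatorname{diag}(\exp(t_i/2))H$. Direct differentiation gives $\partial_i\varphi=\Pi_{ii}-\gamma_i$, so $\Pi_{ii}\le1/m+\delta$. Rescaling the variables does not change which monomials occur in $\pi$. Hence we may assume that $\Pi$ projects onto $H$ itself.

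Let $C$ be the symmetric tensor with $C_{i_1\dots i_e}=c_{\{i_1,\dots,i_e\}}$ for distinct indices and with zero entries otherwise. Let $\Pi_l$ act as $\Pi$ on the $l$th tensor factor. Since $\pi$ vanishes on $H^\perp$, polarization gives $\prod_l(\mathrm{Id}-\Pi_l)C=0$. The $\Pi_l$ are commuting orthogonal projectors, and so

$$\|C\|^2\le\sum_{l=1}^e\|\Pi_lC\|^2=e\|\Pi_1C\|^2.$$

Each vector $c=(C_{i\,i_2\dots i_e})_{i\in I}$ has at most $b$ nonzero entries. Bounding the largest eigenvalue of the corresponding principal submatrix of $\Pi$ by its trace, we get

$$\|\Pi c\|^2=c^T\Pi c\le b(1/m+\delta)\|c\|^2.$$

Summing over $i_2,\dots,i_e$ yields $1\le eb(1/m+\delta)$. Now let $\delta\to0$. □

### 4.3 Lowering the Level

**Lemma 4.4** *Let $j,q\ge1$ be integers with $d>13j^3q$. If $1$ is a linear combination of $q$-good fractions of level at most $j$, then it is a linear combination of $13j^3q$-good fractions of level at most $j-1$.*

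*Proof* We proceed in four steps.

*Step 1: Separating the denominators.* For each $j$-dimensional space $U$ of forms, consider the functions $1/\prod_{y\in Y}y$ that occur with $\operatorname{span}Y=U$. Express all of them through a linearly independent subfamily. This preserves goodness and gives

$$1=\sum_{|Y|=j}\frac{\pi_Y(w)}{\prod_{y\in Y}y(w)}+\text{terms of lower level},\tag{9}$$

where every monomial of $\pi_Y$ forms a $q$-good fraction with $Y$.

Fix $U$. Choose $w\in V$ at which all forms of $U$ vanish but no occurring form outside $U$ does. Such points are dense in the zero set of $U$. Evaluate (9) at $w+\delta\nu$ for generic $\nu\in V$, multiply by $\delta^j$, and let $\delta\to0$. Only denominators with $j$ factors in $U$ contribute. Thus

$$\sum_{\operatorname{span}Y=U}\frac{\pi_Y(w)}{\prod_{y\in Y}y(\nu)}=0.$$

By linear independence in $\nu$, each $\pi_Y$ vanishes on $T(Y)^\perp$.

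From now on fix $Y$, and write $T=T(Y)$ and $\pi=\pi_Y$. It suffices to express $\pi/\prod_{y\in Y}y$ through $13j^3q$-good fractions of level $j-1$.

*Step 2: Collecting the short vectors of $T$.* Put $m=2jq+1$ and $L=(j+1)m$. Start with $X=\emptyset$. As long as some $\zeta\in T$ satisfies $1\le|\operatorname{supp}\zeta\setminus X|\le L$, add its support to $X$. Each addition increases the dimension of

$$Z=\{\zeta\in T:\operatorname{supp}\zeta\subseteq X\}.$$

The process therefore ends with $|X|\le(j+1)L\le12j^3q$. The complement $I$ of $X$ has $|I|>3q$. Let $H$ be the projection of $T$ onto $\mathbb R^I$. Every nonzero vector of $H$ has more than $L\ge m\dim H$ nonzero coordinates.

Call a $j$-set $K$ *admissible* if the vectors of $T$ vanishing on $K$ form a line, spanned by a vector $\kappa$ with at most $q$ nonpositive coordinates in $I$. All monomials of $\pi$ have admissible index sets. Such a vector $\kappa$ is not in $Z$. Consequently, no nonzero vector of $Z$ vanishes on an admissible set.

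*Step 3: Rewriting.* Suppose that $K$ is admissible, with vector $\kappa$, and that $K\cap X$ is not reduced for $Z$. By the last observation, there is $\zeta\in Z$ such that

$$\operatorname{supp}\zeta\cap K=\{c\},\qquad c=\max\operatorname{supp}\zeta.$$

Put $K'=K\setminus\{c\}$. The vectors of $T$ vanishing on $K'$ form the plane spanned by $\kappa$ and $\zeta$. Write $\langle\zeta,\cdot\rangle|_V=\sum_{y\in Y}\tau_yy$. On $V$ we have

$$\sum_{i\in\operatorname{supp}\zeta}\zeta_i\,\frac{w^{K'\cup\{i\}}}{\prod_{y\in Y}y}=\sum_{y\in Y}\tau_y\,\frac{w^{K'}}{\prod_{y'\in Y\setminus\{y\}}y'}.\tag{10}$$

Every set $K'\cup\{i\}$ on the left is admissible. Its line is spanned by $\kappa-(\kappa_i/\zeta_i)\zeta$, which agrees with $\kappa$ on $I$.

If $\tau_y\ne0$, then $T(Y\setminus\{y\})$ is a hyperplane of $T$ not containing $\zeta$. It meets the above plane in a line spanned by a vector $\kappa+t\zeta$. This vector has at most $q+|X|\le13j^3q$ nonpositive coordinates. Hence the right side of (10) is a combination of fractions of the required kind.

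Use (10) to replace $w^K$ by the other monomials on the left. These have smaller index sums, so repeated replacement terminates. Up to fractions of the required kind, we are left with $\tilde\pi/\prod_{y\in Y}y$, where every monomial $w^K$ of $\tilde\pi$ has $K$ admissible and $K\cap X$ reduced. Each replacement subtracts a multiple of $w^{K'}\langle\zeta,w\rangle$ from the numerator. Therefore $\tilde\pi$ still vanishes on $T^\perp$.

*Step 4: The remainder is zero.* Write

$$\tilde\pi=\sum_{J\subseteq X\text{ reduced}}w^J\pi_J,$$

where $\pi_J$ is homogeneous of degree $j-|J|$ in the variables indexed by $I$. Suppose that $\tilde\pi\ne0$, and let $e\le j$ be the largest degree of a nonzero $\pi_J$.

Take $w\in T^\perp$ and $\nu\in H^\perp$, extended by zero on $X$. Then $w+t\nu\in T^\perp$ for every $t$. The coefficient of $t^e$ in $\tilde\pi(w+t\nu)$ gives

$$\sum_{|J|=j-e}w^J\pi_J(\nu)=0.$$

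The projection of $T^\perp$ onto $\mathbb R^X$ is $Z^\perp$. By Lemma 4.2, all these $\pi_J$ vanish on $H^\perp$. Fix a nonzero one. Its degree $e$ is then at least $1$.

Let $I'\subseteq I$ have $e-1$ elements. We claim that at most $2q$ indices $i\in I\setminus I'$ make $J\cup I'\cup\{i\}$ admissible. If there is any such index, the vectors of $T$ vanishing on $J\cup I'$ form a plane. For each such $i$, this plane contains a vector $\kappa^i$ with $\kappa^i_i=0$ and at most $q$ nonpositive coordinates in $I$.

Since $|I|>3q$, any three of these vectors have a common positive coordinate. By Carathéodory's theorem, zero is not in their convex hull. They therefore generate a pointed cone in the plane, and two of them, say $\kappa'$ and $\kappa''$, generate this cone (possibly $\kappa'=\kappa''$). Now $\kappa^i_i=0$ implies $\kappa'_i\le0$ or $\kappa''_i\le0$. At most $2q$ indices of $I$ have this property, which proves the claim.

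Lemma 4.3 applies to $\pi_J$ with $b=2q$ and gives $2jq\ge eb\ge m=2jq+1$. This contradiction shows that $\tilde\pi=0$. □

**Theorem 4.1** *If $s\ge1$ is an integer and $d\ge(6s)^{6s}$, then $G_d$ is not a linear combination of functions $h_Q$ with $s$-aligned sets $Q\subset V_d$.*

*Proof* Suppose it is. Define $q_{2s}=2s$ and $q_{j-1}=13j^3q_j$ for $j=2s,\dots,1$. The largest of these numbers is

$$q_0=2s\cdot13^{2s}\big((2s)!\big)^3\le13^{2s}(2s)^{6s}<(6s)^{6s}\le d.$$

Apply Lemma 4.1, and then apply Lemma 4.4 for $j=2s,\dots,1$. We find that $1$ is a linear combination of $q_0$-good fractions of level $0$. By (7), there are none. □

## 5 Lower Bound and Examples

The two preceding theorems give the main result.

**Theorem 5.1** *For $n=2p-1\ge3$ and all integers $k\ge2$ and $r\ge1$,*

$$M(n,k)\ \ge\ \frac1{2k}\left(\frac{p^2}{k\,(12r)^{24r}}\right)^{r}.\tag{11}$$

*Consequently, for fixed $0<\varepsilon\le1$ and all sufficiently large odd $n$,*

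$$M(n,k)\ \ge\ n^{\varepsilon^2\ln n/(100\ln\ln n)}\qquad\text{whenever }2\le k\le(n+1)^{2-\varepsilon}.\tag{12}$$

*Proof* Put $d=(12r)^{12r}$. If $d>p$, the right side of (11) is less than $1$, while $M(n,k)\ge1$. If $d\le p$ and (11) fails, Theorem 3.1 represents $G_d$ by $2r$-aligned sets. This contradicts Theorem 4.1 with $s=2r$.

To obtain (12), put $\omega=(n+1)^\varepsilon/4\le p^2/k$ and choose

$$r=\left\lfloor\frac{\ln\omega}{48\ln\ln\omega}\right\rfloor.$$

For large $n$ we have $r\ge1$ and $12r\le\ln\omega$, so $(12r)^{24r}\le\sqrt\omega$. By (11),

$$\ln M(n,k)\ge\frac r2\ln\omega-\ln(2k)\ge\frac{\varepsilon^2(\ln n)^2}{96\ln\ln n}-O(\ln n).$$

This implies (12). □

The GHH is the case $\varepsilon=1$. By Proposition 2.1, no transformation from vertex representation to the GHH has polynomial output size, even for triangulations with nodal values in $\{0,1\}$. By Proposition 2.2, the exponent $2$ in the range of (12) cannot be increased.

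The first example below applies the bound to the procedure of [4]. The second is a consequence for polytopes.

**Example 5.1** Consider the CPWL program

$$\begin{aligned}\min\quad&f_0(x)=(p+1)\big(\mu(u)+\mu(v)\big)-z-\sum_{i=1}^{p-1}(u_i+v_i)\\ \text{s.t.}\quad&f_1(x)=z-\mu(u)-\mu(v)\le0.\end{aligned}$$

After the linear terms are absorbed into a maximum, each of $f_0$ and $f_1$ is a GHH with two basis functions. In the coordinates (3), we have $f_0=\sum_i\alpha_i-\theta$ and $f_1=\theta$. The penalized function is

$$F_\lambda=f_0+\lambda g_n=\sum_i\alpha_i-\theta+\lambda\max\{0,\theta\}.$$

For every $\lambda>1$, the origin is the unique minimizer of both the program and $F_\lambda$. This can be verified from the values of $F_\lambda$ at the $n+3$ nonzero vertices of Proposition 2.1.

Take any GHH representing $F_\lambda$. Let $M'$ be the number of its basis functions with at least two active indices at the origin. The other basis functions are affine near the origin. Since $g_n=(F_\lambda-f_0)/\lambda$, Theorem 5.1 gives, for large odd $n$,

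$$M'\ge n^{\ln n/(100\ln\ln n)}-2.$$

The optimality condition of [4, Theorem 4.1] has one linear system for each choice of an active index in every basis function. As stated, it thus consists of at least $2^{M'}$ systems at the origin, whichever GHH and whichever $\lambda>1$ are used.

**Example 5.2** Let $\Sigma=\operatorname{conv}\{0,e_1,\dots,e_{p-1}\}$. The simple polytope $\Sigma\times\Sigma\subset\mathbb R^{n-1}$ has $p^2$ vertices. Lawrence's decomposition [15] writes its indicator, outside a null set, as a signed sum of at most $p^2$ indicators of simplices. Suppose instead that

$$\mathbf 1_{\Sigma\times\Sigma}=\sum_{m=1}^Mc_m\mathbf 1_{S_m}$$

holds everywhere, with closed simplices $S_m\subset\mathbb R^{n-1}$ of any dimensions. Let $H_m(u,v)=\max_{a\in S_m}\langle a,(u,v)\rangle$. Intersecting with a halfspace and applying (V1) gives

$$\mathbf 1[\mu(u)+\mu(v)\ge t]=\sum_mc_m\mathbf 1[H_m(u,v)\ge t].$$

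Integrating over $t\ge z$, we obtain

$$g_n=z-\mu(u)-\mu(v)+\sum_mc_m\max\{0,H_m(u,v)-z\}.$$

Every maximum has arity at most $n+1$. Hence $M\ge n^{\ln n/(100\ln\ln n)}-2$ for large odd $n$. Requiring the signed decomposition to be correct on the boundaries therefore increases its size from quadratic to superpolynomial.

## 6 Conclusions

A single nodal basis function, which is also the $l_1$ penalty of a very short constraint, has no GHH of polynomial size. Raising the arity to $(n+1)^{2-\varepsilon}$ does not help, whereas quadratic arity reduces the number of terms to three. Thus neither the transformation from vertex representation to the GHH nor the rewriting of the penalized function in [4] can be made polynomial in general.

The result concerns exact representation by sums of maxima of affine functions. It gives no bound for approximation or for nested models, and its constants make it informative only for very large $n$. We have not proved an exponential bound: $M(n,n+1)$ lies between $n^{\Omega(\log n/\log\log n)}$ and $2^{(n+1)/2}$. By Theorem 3.1, a version of Theorem 4.1 with $d$ polynomial in $s$ would raise the lower bound to $2^{n^{\Omega(1)}}$.

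## References

1. Vielma, J.P., Ahmed, S., Nemhauser, G.: Mixed-integer models for nonseparable piecewise-linear optimization: unifying framework and extensions. Oper. Res. **58**, 303–315 (2010)
2. Breiman, L.: Hinging hyperplanes for regression, classification, and function approximation. IEEE Trans. Inf. Theory **39**, 999–1013 (1993)
3. Wang, S., Sun, X.: Generalization of hinging hyperplanes. IEEE Trans. Inf. Theory **51**, 4425–4431 (2005)
4. Huang, X., Xu, J., Wang, S.: Exact penalty and optimality condition for nonseparable continuous piecewise linear programming. J. Optim. Theory Appl. (2012). doi:10.1007/s10957-012-0032-7
5. Hertrich, C., Basu, A., Di Summa, M., Skutella, M.: Towards lower bounds on the depth of ReLU neural networks. SIAM J. Discrete Math. **37**, 997–1029 (2023)
6. Koutschan, C., Moser, B., Ponomarchuk, A., Schicho, J.: Representing piecewise linear functions by functions with small arity. arXiv:2305.16933 (2023)
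7. Koutschan, C., Ponomarchuk, A., Schicho, J.: Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421 (2024)
8. He, J., Li, L., Xu, J., Zheng, C.: ReLU deep neural networks and linear finite elements. J. Comput. Math. **38**, 502–527 (2020)
9. Furst, M., Saxe, J.B., Sipser, M.: Parity, circuits, and the polynomial-time hierarchy. Math. Syst. Theory **17**, 13–27 (1984)
10. Barvinok, A.: Integer Points in Polyhedra. European Mathematical Society, Zürich (2008)
11. Orlik, P., Terao, H.: Commutative algebras for arrangements. Nagoya Math. J. **134**, 65–73 (1994)
12. Brion, M., Vergne, M.: Arrangement of hyperplanes I: rational functions and Jeffrey–Kirwan residue. Ann. Sci. Éc. Norm. Supér. **32**, 715–741 (1999)
13. Barthe, F.: On a reverse form of the Brascamp–Lieb inequality. Invent. Math. **134**, 335–361 (1998)
14. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65**, 612–625 (2002)
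15. Lawrence, J.: Polytope volume computation. Math. Comput. **57**, 259–271 (1991)
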